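# A Logarithmic Forgetting Law for In-Context Learning on Markov Data in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pretrained on finitely many Markov chains can predict by recalling one of them (*task retrieval*) or by estimating the transition rule from the prompt (*task learning*). We ask whether gradient descent must give up the second ability to acquire the first. Our model is a two-layer transformer with frozen attention, whose decoder is trained on the population cross-entropy in the infinite-width kernel regime. The $K$ pretraining chains have $d$ parameters, are well spread, and have transition probabilities bounded below. The loss covers positions $\hat T$ to $T-1$.

For a ReLU decoder and $\hat T^{d/(d+1)}\le K\le(\hat T/\log^2T)^{d/2}$, we prove a two-sided forgetting law. From polynomially many steps until step $\exp(c\hat TK^{-2/d})$, the model retrieves its pretraining tasks, while its learning error on unseen tasks at step $t$ is of exact order $\sqrt{\log t/\hat T}$. Eventually it answers unseen tasks by retrieval as well. This coexistence depends on the activation. If ReLU is replaced by any higher integer power of itself and $T\asymp\hat T$, task learning is lost within a constant factor of the time at which retrieval appears. The results hold for every fixed alphabet size and Markov order.

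## 1. Introduction

In-context learning (ICL) has two modes (Pan et al., 2023; Lin & Lee, 2024). A pretrained transformer may recognize a task it has seen and apply the stored rule, or it may infer a new rule from the prompt. Finite mixtures of Markov chains separate the two cleanly, and experiments on them show a passage from retrieval to learning as the number of chains grows (Park et al., 2025; Lepage et al., 2025).

Li et al. (2026) analyze this passage through minimizers of the pretraining loss. They show that the Bayes predictor retrieves when there are few chains, and that a two-layer transformer represents it. They also show that minimizers learn when the number of chains is exponential in the sequence length. They propose limited capacity as a source of bias toward learning, and they leave open whether training finds either solution.

The evidence on training points in two directions. ICL is often *transient*: it appears early and fades as the model memorizes (Singh et al., 2023; Gibson et al., 2026). Yet the two modes can also *coexist*, with one model retrieving familiar tasks and learning unfamiliar ones (Yan et al., 2026). This leads to our question:

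*Once gradient descent has taught a transformer to retrieve, how much of its ability to learn remains, and for how long?*

### 1.1. Main Contributions

We freeze the task-independent layers of the construction of Li et al. (2026) and train an infinitely wide decoder on top of them, using the population loss. The decoder can interpolate any function of its inputs, so its capacity plays no role. Tasks are well spread (Definition 1), and $K$ lies in the polynomial range (6).

- **The forgetting law.** With a ReLU decoder, the learning error on unseen tasks is of order $\sqrt{\log t/\hat T}$, from above and below, for $T^C\le t\le\exp(c\hat TK^{-2/d})$. Pretraining tasks are retrieved throughout this period (Theorem 2). This is our main result.
- **The phases before and after.** When $T\asymp\hat T$, gradient descent first finds the task-learning solution, and it begins to retrieve pretraining tasks at $t\asymp K\sqrt{\hat T}$ (Theorem 1). When $\log t$ reaches order $\hat TK^{-2/d}$, task learning is lost permanently (Theorem 3).
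- **A dichotomy in the activation.** For $\mathrm{ReLU}^\alpha$ with integer $\alpha\ge2$ and $T\asymp\hat T$, there is again an early learning phase, but retrieval destroys it in polynomial time (Theorem 4).

### 1.2. Related Work

**Transformers on Markov data.** Edelman et al. (2024) and Nichani et al. (2024) study how induction heads form when each sequence has a fresh transition matrix, so that nothing can be retrieved. For finite mixtures, Gibson et al. (2026) find that trained transformers retrieve by averaging embeddings of adjacent pairs and decoding the average with a feedforward network. Our architecture has this form.

**Transience of ICL.** Raventós et al. (2023) identified the role of task diversity. Nguyen & Reddy (2025) and Wurgaft et al. (2025) model the competition between the two solutions. Cagnetta & Christensen (2026) derive their sample complexities in a topic model. Closest to us, Turnbull & Simon (2026) use an approximate eigendecomposition to show that kernel regression on in-context linear regression first generalizes and then memorizes. In the last two accounts, the gain on pretraining tasks and the damage on new tasks occur on the same scale. In our model this is true for smoother activations, while for ReLU the two scales are far apart.

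**Memorization in diffusion models.** Early generalization followed by memorization has been analyzed for high-dimensional random-feature and kernel denoisers (Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026). Favero et al. (2025) give a scaling argument for the memorization time of a kernel denoiser at small noise. The time $K\sqrt{\hat T}$ in Theorem 1 is the analogue of their scale. Our main concern is what happens after that time, and we know of no counterpart to Theorem 2 or to the dichotomy.

**Scattered data approximation.** Our proofs borrow local polynomial reproduction and sampling inequalities (Wendland, 2004; Narcowich et al., 2005). They also use the device of subtracting local polynomials to make a kernel decay (DeVore & Ron, 2010).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, and $\mathbf 1_j$ for a standard basis vector. Positive constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed parameters $S,m,\gamma,\Gamma,A,\alpha,\eta$ introduced below. All statements are for sufficiently large $\hat T$. The symbols $o(\cdot)$ and $\ll$ refer to $\hat T\to\infty$.

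## 2. Problem Setup

**Markov tasks.** Fix an alphabet $[S]$ with $S\ge2$, an order $m\ge1$, and $\gamma\in(0,1/S)$. Let $\Theta$ be the set of transition tensors $P=(P_{u,j})_{u\in[S]^m,\,j\in[S]}$ with all entries at least $\gamma$. Its dimension is $d=S^m(S-1)\ge2$. The first $m$ tokens have a law that does not depend on the task.

For a prompt $s_{1:n}$, let $u_n=s_{n-m+1:n}$ be the current context, and let $N_{u,j}$ count the occurrences of context $u$ followed by token $j$. The empirical rule is $\hat P_{u,j}=N_{u,j}/\sum_{j'}N_{u,j'}$, with a uniform row if the denominator vanishes.

**Definition 1 (Well-spread task family).** *Fix $\Gamma>1$. Tasks $P^{(1)},\dots,P^{(K)}\in\Theta$ are well spread if any two are at least $K^{-1/d}/\Gamma$ apart, and every $P\in\Theta$ is within $\Gamma K^{-1/d}$ of one of them.*

One obtains such a family from independent uniform draws by rejecting each draw within $\varepsilon$ of an accepted one, and stopping when the accepted draws form a $2\varepsilon$-net. Li et al. (2026) use independent draws without rejection, which we do not cover.

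**Transformer architecture.** In the construction of Li et al. (2026, Theorem 2), the first layer records each transition and the second averages these records, which gives $N/(n+1)$. For order $m$, the first layer uses $m$ previous-token heads. We freeze these layers.

Stationary $(m+1)$-gram laws lie in the $d$-dimensional affine space $\mathcal V$ of vectors of total mass one whose first and last $m$-gram marginals agree. Fix an integer matrix $A$ that maps $\mathcal V$ bijectively onto $\mathbb R^d$, and set $x_n=AN/(n+1)$. For binary first-order chains, one can take $x_n$ to be the frequencies of the two self-transitions.

With $\tilde x=(x,1)$ and an integer $\alpha\ge1$, the decoder and the prediction are

$$g(x)=\frac1{\sqrt W}\sum_{i=1}^Wa_i\,\langle w_i,\tilde x\rangle_+^\alpha\in\mathbb R^{[S]^m\times[S]},\qquad f(s_{1:n})=\operatorname{softmax}\big(g(x_n)_{u_n}\big).\tag{1}$$

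The case $\alpha=1$ is ReLU. The weights are initialized as standard Gaussians in pairs $(a,w),(-a,w)$, so that $g=0$ at the start.

**Pretraining and ICL.** Let $\mathbb E_{\rm seen}$ denote expectation over a uniform $k\in[K]$, a uniform $n\in\{\hat T,\dots,T-1\}$, and a sequence drawn from $P^{(k)}$. Both decoder layers are trained by gradient descent on

$$\mathcal L(g)=\mathbb E_{\rm seen}\big[-\log f(s_{1:n})_{s_{n+1}}\big].\tag{2}$$

As $W\to\infty$, training is governed by the neural tangent kernel (Jacot et al., 2018; Chizat et al., 2019). With $\phi(\tau)=\tau_+^\alpha$ and a standard Gaussian $w$, this kernel is

$$\kappa(x,y)=\mathbb E\big[\phi(\langle w,\tilde x\rangle)\phi(\langle w,\tilde y\rangle)\big]+\langle\tilde x,\tilde y\rangle\,\mathbb E\big[\phi'(\langle w,\tilde x\rangle)\phi'(\langle w,\tilde y\rangle)\big].\tag{3}$$

Our theorems concern the limiting recursion

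$$g_0=0,\qquad g_{t+1}=g_t-\eta\,\mathbb E_{\rm seen}\big[\kappa(\cdot,x_n)\,\mathbf 1_{u_n}\otimes(f_t-\mathbf 1_{s_{n+1}})\big],\tag{4}$$

where $f_t$ is the prediction of $g_t$. The step size $\eta>0$ is a constant with $\eta\,\kappa(x,x)\le1$ on all inputs.

## 3. Main Results

Following Li et al. (2026), we measure retrieval against a pretraining task and learning against the empirical rule:

$$R(t)=\mathbb E_{\rm seen}\big|f_t-P^{(k)}_{u_n}\big|,\qquad\Lambda_{\rm seen}(t)=\mathbb E_{\rm seen}\big|f_t-\hat P_{u_n}\big|,\qquad\Lambda_{\rm new}(t,n)=\mathbb E_{\rm new}\big|f_t-\hat P_{u_n}\big|.\tag{5}$$

Under $\mathbb E_{\rm new}$, the prompt has length $n$ and comes from a uniformly random task in $\Theta$. Two scales serve as benchmarks: the statistical error $n^{-1/2}$ of the empirical rule, and the task spacing $K^{-1/d}$.

Every theorem assumes a well-spread family and

$$\hat T^{\,d/(d+2\alpha-1)}\le K\le\big(\hat T/\log^2T\big)^{d/2}.\tag{6}$$

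The upper bound says that pretraining prompts identify their task, so that retrieval and learning are different behaviors. The lower bound supplies enough tasks to interpolate between them.

### 3.1. Onset of Task Retrieval

We first show that gradient descent finds both solutions, one after the other.

**Theorem 1.** *Let $\alpha=1$ and $T\le\Gamma\hat T$, and put $t_1=K\sqrt{\hat T}$.*

*(i) If $\hat T\ll t\ll t_1$, then $\Lambda_{\rm seen}(t)=o(\hat T^{-1/2})$ and $R(t)\asymp\hat T^{-1/2}$.*

*(ii) If $t\gg t_1$, then $R(t)=o(\hat T^{-1/2})$ and $\Lambda_{\rm seen}(t)\asymp\hat T^{-1/2}$.*

*(iii) If $\hat T\le t\le K^{1+1/(2d)}\hat T^{1/4}$, then $\Lambda_{\rm new}(t,n)\lesssim\hat T^{-1/2}$ for every $n\ge\hat T$.*

Section B contains the proof. Two consequences are worth noting.

- For a fixed budget $t\gg\hat T$, and within the range (6), behavior on pretraining tasks changes from retrieval to learning as $K$ passes $t/\sqrt{\hat T}$. A diversity threshold therefore arises without any capacity constraint.
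- By (iii), $\hat T^{d/(d+1)}$ tasks suffice for task learning. The exponent is below one for every alphabet size and order. We do not claim that it is optimal.

**Takeaway:** Gradient descent first learns to estimate from the prompt, and it starts to retrieve after about $K\sqrt{\hat T}$ steps.

### 3.2. Lifetime of Task Learning

We now follow the model on unseen tasks after retrieval has set in. Here $T$ need not be comparable to $\hat T$.

**Theorem 2 (Forgetting law).** *Let $\alpha=1$. There are constants $c,C>0$ such that, for $T^C\le t\le\exp(c\hat TK^{-2/d})$ and every $n\ge\hat T$,*

$$\Lambda_{\rm new}(t,n)\asymp\sqrt{\frac{\log t}{\hat T}},\qquad R(t)\lesssim\sqrt{\frac Kt}.\tag{7}$$

*The two upper bounds already hold from $t=\hat T$ if $K\le\hat T$, and from $t=K^{3/2}$ otherwise.*

Section C.1 contains the proof. For binary first-order chains, (6) forces $K\le\hat T$.

- **Coexistence.** At large polynomial times, the model is almost exact on its pretraining tasks. On unseen tasks it stays within a factor $\sqrt{\log T}$ of the statistical error at length $\hat T$. This holds although the loss gives negligible weight to typical unseen prompts.
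- **The warm-up length sets the rate.** The order of the error depends on neither $K$ nor $n$. It is a floor that longer test prompts do not remove, and it is fixed by the shortest supervised prompt.
- **Mechanism.** By step $t$, training has flattened the decoder on a ball of radius $\rho\asymp\sqrt{\log t/\hat T}$ around each task. While $\rho\ll K^{-1/d}$, almost no unseen task lies in these balls. However, each flat spot is produced by a dipole of kernel coefficients. The ReLU kernel has a conical singularity, so the field of this dipole keeps its size $\rho$ out to the task spacing. A bound through the kernel norm alone gives only $\sqrt{\rho K^{-1/d}}$.

At the end of the range in Theorem 2, the error has reached the task spacing. The next theorem shows that the model does not recover.

**Theorem 3.** *Let $\alpha\ge1$ and $\hat T\le n<T$.*

*(i) For each fixed $b>0$, if $t\ge\exp(bnK^{-2/d})$, then $\Lambda_{\rm new}(t,n)\gtrsim K^{-1/d}$, with a constant depending on $b$.*

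*(ii) There is a constant $C$ such that, if $t\ge\exp(CnK^{-2/d})$, then with probability $1-o(1)$ over the unseen task and its prompt,*

$$\big|f_t(s_{1:n})-P^{(k^*)}_{u_n}\big|\le1/T,$$

*where $k^*$ is the pretraining task of maximum likelihood for the prompt.*

Section C.2 contains the proof.

- Part (ii) shows that training reaches the retrieval behavior that Li et al. (2026, Theorem 1) establish for the Bayes predictor.
- All four theorems of this paper also hold for the minimizer of $\mathcal L(g)+\frac\lambda2\|g\|^2$, where $\|\cdot\|$ is the kernel norm, with $t=1/(\eta\lambda)$ (Remark 1). A suitable penalty therefore makes any one of the phases permanent.

**Takeaway:** With a ReLU decoder, task learning is transient, but it fades only like $\sqrt{\log t}$. Its error reaches the task spacing when $\log t\asymp\hat TK^{-2/d}$.

## 4. Extension to Smoother Activations

A smoother decoder cannot flatten a small ball cheaply. It flattens a region as large as the task spacing, which changes the outcome on unseen tasks.

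**Theorem 4.** *Let $\alpha\ge2$ and $T\le\Gamma\hat T$, and put $t_1=\hat TK^{1+(2\alpha-3)/d}$.*

*(i) Parts (i) and (ii) of Theorem 1 hold with this $t_1$. Part (iii) holds for $\hat T\le t\le K^{1+(2\alpha-2)/d}\hat T^{1/2}$.*

*(ii) There is a constant $C$ such that $\Lambda_{\rm new}(t,n)\gtrsim K^{-1/d}$ for all $t\ge Ct_1$ and all $\hat T\le n<T$.*

Section D contains the proof. As an example, take binary first-order chains with $T=2\hat T$ and $K\asymp T^{3/4}$.

- A ReLU decoder starts to retrieve at $t\asymp T^{5/4}$, and it loses task learning at $\log t\asymp T^{1/4}$.
- A squared-ReLU decoder starts to retrieve at $t\asymp T^{17/8}$, and it has lost task learning a constant factor later.

## 5. Conclusions

In a two-layer transformer with frozen attention and a kernel-regime decoder, acquiring retrieval and losing task learning are distinct events. For ReLU they are separated by a long period governed by the law (7). For higher powers of ReLU, retrieval brings the loss of task learning with it. The same data and objective can thus produce either coexistence or rapid transience.

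The analysis is asymptotic and we report no experiments. It does not cover trained attention, feature learning, stochastic gradients, or task families with very close pairs. It also needs a warm-up long enough for prompts to identify their task. A natural next question is whether the forgetting law survives feature learning.

# Appendices

## A. Auxiliary Results

Put $r=\hat T^{-1/2}$, $h=K^{-1/d}$ and $\beta=\alpha+(d-1)/2$. Assumption (6) reads

$$h^\beta\le r\le h/\log T.\tag{8}$$

Let $\delta=(r/h)^{1/2}$ if $\alpha=1$, and $\delta=r/h$ if $\alpha\ge2$. In both cases $r\le\delta=o(1)$ and $t_1=(\delta h^\beta)^{-2}\gg\hat T$.

A quantity is *negligible* if it is $O(T^{-C})$ for every $C$. An example is $\exp(-ch^2/r^2)$. For a family $(X_k)_{k\in[K]}$ and $i\in\{1,2\}$, write $\mathrm{av}_iX=(K^{-1}\sum_k|X_k|^i)^{1/i}$.

### A.1. Markov Chains

Let $q(x)$ be the point of $\mathcal V$ with $Aq(x)=x$. The vector $N/(n+1)$ is within $O(1/n)$ of $\mathcal V$, so

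$$N=(n+1)\,q(x_n)+O(1).\tag{9}$$

Define the convex polytope

$$\Omega=\Big\{z:\ q(z)_{u,j}\ge\gamma\sum\nolimits_{j'}q(z)_{u,j'}\ge0\ \text{ for all }u,j\Big\},$$

which has nonempty interior. On $\Omega$ all row sums of $q(z)$ are positive, since positivity passes from a context to its successors. Normalizing the rows gives a task $P(z)\in\Theta$ whose stationary $(m+1)$-gram law is $q(z)$. The map $z\mapsto P(z)$ is a smooth bijection from $\Omega$ to $\Theta$ with smooth inverse. It is therefore bi-Lipschitz, and a uniform task has a density on $\Omega$ that is bounded above and below.

Write $P^{(k)}=P(z_k)$. For constants $c_0\le1/2$ and $C_0$, the points $z_k$ are $8c_0h$-separated and form a $C_0h$-net of $\Omega$. Call $k$ *interior* if $B(z_k,h)\subset\Omega$. By separation, all but a fraction $O(h)$ of the tasks are interior.

We write $\mathbb E_z$ for expectation under $P(z)$ at a given length $n$, and $\mathbb E_k$ for $\mathbb E_{\rm seen}$ conditioned on task $k$.

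Fix a smooth compactly supported function $g^\circ$ whose rows sum to zero and satisfy $\operatorname{softmax}(g^\circ(x)_u)=P(x)_u$ near $\Omega$. Its prediction $f^\circ$ is our reference task-learning predictor.

**Lemma 1.** *For $z,z'\in\Omega$, $n\ge\hat T$ and every context $u$:*

*(a) $\mathbb P_z(u_n=u\mid s_{1:n-m})\ge\gamma^m$.*

*(b) $\mathbb P_z(|x_n-z|>\lambda)\le C\exp(-cn\lambda^2)$.*

*(c) For a fixed smooth $\varphi$, $\big|\mathbb E_z[(\varphi(x_n)-\varphi(z))\mathbb I\{u_n=u\}]\big|=O(1/n)$.*

*(d) $\mathbb E_z|f^\circ-\hat P_{u_n}|\lesssim1/n$ and $\mathbb E_z|\hat P_{u_n}-P(z)_{u_n}|\asymp n^{-1/2}$.*

*(e) For any function $X$ of the prompt, $\mathbb E_{z'}|X|\le\exp(Cn|z-z'|^2)\,(\mathbb E_z|X|^2)^{1/2}$.*

*Proof.* Part (a) holds because every transition has probability at least $\gamma$. For the same reason, the chain of $(m+1)$-grams mixes at a geometric rate $\vartheta<1$, uniformly on $\Theta$. Solving its Poisson equation writes $N-nq(z)$ as a martingale with bounded increments plus a bounded remainder. Azuma's inequality gives (b).

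The centered indicator of a given $(m+1)$-gram at position $i$, multiplied by $\mathbb I\{u_n=u\}$, has mean $O(\vartheta^i+\vartheta^{n-i})$. Summing over $i$ proves (c) for linear $\varphi$. Taylor's formula and (b) give the general case.

The upper bounds in (d) follow from (9) and (b). For the lower bound, $Z_n=N_{u,1}-P(z)_{u,1}\sum_jN_{u,j}$ is a martingale with bounded increments, with $\mathbb EZ_n^2\asymp n$ and $\mathbb EZ_n^4\lesssim n^2$. Hence $\mathbb E|Z_{n-m}|\gtrsim\sqrt n$. Now use (a) and $|\hat P_{u,1}-P(z)_{u,1}|\ge(|Z_{n-m}|-m)/n$.

The likelihood ratio of $z'$ to $z$ has second moment at most $(1+C|z-z'|^2)^n$. Cauchy–Schwarz gives (e). □

We will also use two elementary bounds. For $a$ in a bounded set and $v$ with zero sum, let $p=\operatorname{softmax}(a)$ and $p'=\operatorname{softmax}(a+v)$. Then

$$c\min(|v|^2,|v|)\le\mathrm{KL}(p\|p')\le|v|^2,\qquad c\min(|v|,1)\le|p-p'|\le|v|.\tag{10}$$

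Indeed, the divergence is convex in $v$, has Hessian at most the identity, and is strongly convex on $\{|v|\le1,\ \sum_jv_j=0\}$. Convexity also gives $\langle p'-p,v\rangle\ge\mathrm{KL}(p\|p')$.

### A.2. The Kernel

Fix a ball $\mathcal B$ containing all inputs and the unit neighborhood of $\Omega$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal B$, with norm $\|\cdot\|$, applied coordinatewise to vector-valued functions. For a vector measure $\sigma$, write $\kappa*\sigma=\int\kappa(\cdot,y)\,\sigma(dy)$. Then $\langle\kappa*\sigma,\varphi\rangle=\int\varphi\cdot d\sigma$ for $\varphi\in\mathcal H$.

**Lemma 2.** *The space $\mathcal H$ is the Sobolev space $H^\beta(\mathcal B)$, with an equivalent norm. If $\alpha=1$, every derivative of total order $j\ge1$ satisfies*

$$|\partial^j\kappa(x,y)|\le C_j|x-y|^{1-j}\qquad(x\ne y),\tag{11}$$

*and, uniformly in $z\in\Omega$,*

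$$\nabla_y\kappa(z+v,z)=z+\xi_z(v)+O(|v|).\tag{12}$$

*Here $\xi_z$ is odd, homogeneous of degree zero and uniformly Lipschitz on the unit sphere, and $\langle\xi_z(v),v\rangle\ge c|v|$.*

*Proof.* We use the following computation of Bach (2017, Appendix D). On the sphere $\mathbb S^d$, the kernel $\mathbb E[\langle w,x\rangle_+^j\langle w,y\rangle_+^j]$ has positive eigenvalues on harmonics of degree $\ell\le j$. For $\ell>j$, the eigenvalue is zero if $\ell-j$ is even, and it is of order $\ell^{-(d+1+2j)}$ if $\ell-j$ is odd.

The space of this kernel therefore embeds in $H^{j+(d+1)/2}(\mathbb S^d)$ and contains all functions of one parity in that Sobolev space. The map $x\mapsto\tilde x/|\tilde x|$ embeds $\mathcal B$ in an open hemisphere, from which a function extends with either parity. So the corresponding space on $\mathcal B$ is all of $H^{j+(d+1)/2}(\mathcal B)$.

Now expand $\langle\tilde x,\tilde y\rangle=1+\sum_ix_iy_i$ in (3). One summand has space $H^\beta(\mathcal B)$, and the spaces of the others embed in it. This proves the first claim.

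For $\alpha=1$, let $\theta$ be the angle between $\tilde x$ and $\tilde y$. The formulas of Cho & Saul (2009) give

$$\kappa(x,y)=\langle\tilde x,\tilde y\rangle-\theta\,\psi(x,y),\qquad\psi=\frac{|\tilde x||\tilde y|}{2\pi}\Big(2\cos\theta-\frac{\sin\theta}\theta\Big).$$

On $\mathcal B\times\mathcal B$, both $\psi$ and $\theta^2$ are smooth, and $\theta\asymp|x-y|$. Differentiating $\sqrt{\theta^2}$ gives (11). The quadratic Taylor term of $\theta^2(z+v,z+v')$ is $(v-v')^\top G_z(v-v')$, with $G_z$ positive definite. This gives (12) with $\xi_z(v)=\psi(z,z)G_zv/(v^\top G_zv)^{1/2}$, where $\psi(z,z)>0$. □

For $\rho\le1$ and functions $\varphi_k$ with disjoint supports, the norm of $H^\beta(\mathbb R^d)$ satisfies

$$\|\varphi(\cdot/\rho)\|_{H^\beta}\lesssim\rho^{1/2-\alpha}\|\varphi\|_{H^\beta},\qquad\Big\|\sum_k\varphi_k\Big\|_{H^\beta}^2\lesssim\sum_k\|\varphi_k\|_{H^\beta}^2.\tag{13}$$

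For fractional $\beta$, the second bound holds because at most two summands contribute at any pair of points in the Gagliardo seminorm.

### A.3. Gradient Descent

Let $\mathcal E_k(g)=\mathbb E_k\mathrm{KL}(P^{(k)}_{u_n}\|f)$ and $\mathcal E=K^{-1}\sum_k\mathcal E_k$. This differs from $\mathcal L$ by a constant. Fix a smooth cutoff $\chi$ equal to $1$ on $B(0,1)$ and supported inside $B(0,2)$. For $r\le\rho\le c_0h$, define

$$g^\rho(x)=g^\circ(x)-\sum_k\chi\Big(\frac{x-z_k}\rho\Big)\big(g^\circ(x)-g^\circ(z_k)\big).$$

On $B(z_k,\rho)$, this function predicts exactly with task $k$.

**Lemma 3.** *(a) The rows of $g_t$ sum to zero. Also $g_t=\kappa*\sigma$, where $|\sigma|$ is at most $2\eta t$ times the pretraining law of $x_n$.*

*(b) For every $g\in\mathcal H$,*

$$\mathcal E(g_t)+\frac{\|g_t-g\|^2}{2\eta t}\le\mathcal E(g)+\frac{\|g\|^2}{2\eta t}.\tag{14}$$

*(c) We have $\mathcal E(g^\circ)\lesssim r^2$, $\|g^\circ\|\lesssim1$, and*

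$$\mathcal E(g^\rho)\lesssim r^2\exp(-c\rho^2/r^2),\qquad\|g^\rho\|^2\lesssim1+K\rho^{3-2\alpha}.\tag{15}$$

*Proof.* Part (a) follows by summing (4). That recursion is gradient descent in $\mathcal H$ on the convex, $(1/\eta)$-smooth function $\mathcal E$. Hence $\mathcal E(g_i)$ is nonincreasing, and

$$2\eta\big(\mathcal E(g_{i+1})-\mathcal E(g)\big)\le\|g_i-g\|^2-\|g_{i+1}-g\|^2.$$

Summing over $i<t$ gives (b).

The functions $g^\circ$ and $g^\rho$ are uniformly Lipschitz. By (10), their losses on task $k$ are at most $C\mathbb E_k|x_n-z_k|^2$ and $C\mathbb E_k[|x_n-z_k|^2\mathbb I\{|x_n-z_k|>\rho\}]$, respectively. Lemma 1(b) and (13) give (c). □

**Remark 1.** Parts (a) and (b) are the only properties of $g_t$ used below. The minimizer of $\mathcal E+\frac\lambda2\|\cdot\|^2$ has both, with $\eta t=1/\lambda$. The first follows from stationarity and the second from strong convexity.

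### A.4. Local Estimates

Let $p=d+\alpha+1$ and $B_k=B(z_k,R_0h)$, for a large constant $R_0\ge C_0+1$. Let $I_k\varphi$ be the least-squares fit, by polynomials of degree below $p$, to the values of $\varphi$ at the $O(1)$ tasks in $B_k$.

By convexity, $\Omega\cap B_k$ contains a ball of radius $cR_0h$. Every point of the concentric ball of half that radius is within $C_0h$ of a task in $B_k$. For a polynomial $\pi$ of degree below $p$, equivalence of norms gives, with $C$ independent of $R_0$,

$$\sup_{B_k}|\pi|+R_0h\sup_{B_k}|\nabla\pi|\le C\max_{z_l\in B_k}|\pi(z_l)|+Ch\sup_{B_k}|\nabla\pi|.$$

For large $R_0$ the last term is absorbed. Thus $I_k$ is well defined and reproduces these polynomials. Together with Taylor's formula, this gives, for $0\le j\le p$,

$$\sup_{B_k}|\partial^jI_k\varphi|\lesssim h^{-j}\max_{z_l\in B_k}|\varphi(z_l)|,\qquad\sup_{B_k}|\partial^j(\varphi-I_k\varphi)|\lesssim h^{p-j}\sup_{B_k}|\partial^p\varphi|.\tag{16}$$

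From now on $e=g_t-g^\circ$. Define

$$\Phi_k=\|e(z_k+h\,\cdot)\|_{H^\beta(B(0,R_0))},\qquad V_k=|e(z_k)|,\qquad U_k=\mathbb E_k|e(x_n)_{u_n}|,$$

$$Q_k=\mathbb E_k\big[(1+|x_n-z_k|/r)\,|e(x_n)-e(z_k)|\big].$$

By Sobolev embedding, $\Phi_k$ controls the $C^{0,1/2}$ norm of the rescaled function. If $\alpha\ge2$, it controls the $C^{1,1/2}$ norm.

**Lemma 4.** *For $i\in\{1,2\}$,*

$$\mathrm{av}_i\Phi\lesssim h^\beta\|e\|+\mathrm{av}_iV,\qquad\mathrm{av}_iV\lesssim\mathrm{av}_iU+\frac{\|e\|}{\sqrt{t_1}},\qquad\mathrm{av}_iQ\lesssim\delta\,\mathrm{av}_iU+\frac{\|e\|}{\sqrt{t_1}}.$$

*Moreover, $U_k\lesssim r+\sqrt{\mathcal E_k(g_t)}+\mathcal E_k(g_t)$.*

*Proof.* On a fixed ball, the $H^\beta$ distance from a function to the polynomials of degree below $\beta$ is at most a constant times its $H^\beta$ seminorm (Dupont & Scott, 1980). Apply this to the rescaled $e$, obtaining a polynomial $\pi$, and write $e=(e-\pi)-I_k(e-\pi)+I_ke$. By (16),

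$$\Phi_k\lesssim h^{\beta-d/2}|e|_{H^\beta(B_k)}+\max_{z_l\in B_k}V_l.$$

The balls $B_k$ have bounded overlap, so $\sum_k|e|^2_{H^\beta(B_k)}\lesssim\|e\|^2$. This proves the first bound.

The embeddings and Lemma 1(b) give $Q_k\lesssim\delta\Phi_k+\delta h^\beta\|e\|$. The last term covers the event $x_n\notin B_k$, which has negligible probability, because $\sup|e|\lesssim\|e\|$. Lemma 1(a) gives $V_k\lesssim U_k+Q_k$. Substitute the first bound and absorb the term $\delta\,\mathrm{av}_iV$. This proves the other two bounds.

For the last claim, write $e(x_n)=(g_t(x_n)-g^\circ(z_k))+(g^\circ(z_k)-g^\circ(x_n))$ and use (10). □

**Lemma 5.** *Let $n\ge\hat T$.*

*(a) $\Lambda_{\rm new}(t,n)\lesssim r^2+K^{-1}\sum_k\sup_{B_k}|e|$.*

*(b) Fix $\varepsilon>0$ and let $r\le\lambda\le1$. Suppose that, for at least $\varepsilon K$ indices $k$, there are two balls of radius $\varepsilon h$ in $\Omega\cap B(z_k,c_0h)$ and a coordinate $(u,j)$ such that*

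$$e(x^+)_{u,j}-e(x^-)_{u,j}\ge\lambda$$

*for all $x^+$ in the first ball and $x^-$ in the second. Then $\Lambda_{\rm new}(t,n)\gtrsim\lambda$, with a constant depending on $\varepsilon$.*

*Proof.* By Lemma 1(d), $\Lambda_{\rm new}=\mathbb E_{\rm new}|f_t-f^\circ|+O(r^2)$. A given $z_k$ is nearest to the unseen task with probability $O(1/K)$. In that case $x_n\in B_k$, except with negligible probability. With (10), this proves (a).

In (b), $|e_{u,j}|\ge\lambda/2$ throughout at least one of the two balls. With probability $\gtrsim1/K$, the unseen task lies in the concentric ball of half the radius. Given this, Lemma 1(a,b) shows that $x_n$ lies in the full ball and $u_n=u$ with probability at least $\gamma^m/2$. These events are disjoint for different $k$, and (10) finishes the proof. □

## B. Proofs in Section 3.1

*Proof of Theorem 1.* We treat every $\alpha\ge1$. Let $\mathcal D=\mathbb E_{\rm seen}\mathrm{KL}(f^\circ\|f_t)$. Expanding the logarithm of the softmax gives the identity

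$$\mathcal E(g_t)-\mathcal E(g^\circ)=\mathcal D+\mathbb E_{\rm seen}\big\langle f^\circ-P^{(k)}_{u_n},\,e(x_n)_{u_n}\big\rangle.$$

Split $e(x_n)$ into $e(z_k)$ and the remainder. By Lemma 1(c), the first part contributes $O(r^2\,\mathrm{av}_1V)$. Since $|f^\circ-P^{(k)}_{u_n}|\lesssim|x_n-z_k|$, the second contributes $O(r\,\mathrm{av}_1Q)$. By (10), $\mathrm{av}_1U\lesssim\sqrt{\mathcal D}+\mathcal D$. Lemma 4 and (14) with $g=g^\circ$ now give

$$\mathcal D+\frac{\|e\|^2}{2\eta t}\le\frac Ct+Cr\delta\big(\sqrt{\mathcal D}+\mathcal D\big)+\frac{Cr\|e\|}{\sqrt{t_1}}.$$

By Young's inequality,

$$\mathcal D+\frac{\|e\|^2}t\lesssim\frac1t+r^2\delta^2+\frac{r^2t}{t_1}.\tag{17}$$

(i) If $\hat T\ll t\ll t_1$, then $\mathcal D=o(r^2)$. Pinsker's inequality and Lemma 1(d) give $\Lambda_{\rm seen}=o(r)$. Since $T\le\Gamma\hat T$, Lemma 1(d) then gives $R\asymp r$.

(ii) Apply (14) with $g=g^\rho$. If $\alpha=1$, take $\rho=\lambda r$. By (15),

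$$\mathcal E(g_t)\lesssim r^2\exp(-c\lambda^2)+1/t+\lambda r^2t_1/t.$$

This is $o(r^2)$ if $t\gg t_1$ and $\lambda\to\infty$ slowly. If $\alpha\ge2$, take $\rho=c_0h$. Then $\|g^\rho\|^2\lesssim h^{2-2\beta}=r^2t_1$ and $\mathcal E(g^\rho)$ is negligible, so again $\mathcal E(g_t)=o(r^2)$. Pinsker's inequality gives $R=o(r)$, and Lemma 1(d) gives $\Lambda_{\rm seen}\asymp r$.

(iii) The stated range is $\hat T\le t\le\delta t_1$. In it, (17) and (8) give $\mathcal D\lesssim r^2$ and

$$h^{2\beta}\|e\|^2\lesssim h^{2\beta}+\frac{r^2t}{t_1}+\frac{r^2t^2}{\delta^2t_1^2}\lesssim r^2.$$

Lemma 4 gives $\mathrm{av}_1\Phi\lesssim r$, and Lemma 5(a) applies. □

## C. Proofs in Section 3.2

### C.1. Proof of Theorem 2

Here $\alpha=1$, $\beta=(d+1)/2$ and $t_1=K/r$. Put

$$\rho=C_1r\sqrt{\log t},$$

with $C_1$ so large that the factors $\exp(-c\rho^2/r^2)$ from Lemma 1(b) and (15) are at most $t^{-2}$. We take the constant $c$ in the theorem small enough that $\rho\le c_0h$. It will be reduced once more in Step 7, and no earlier constant depends on it.

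By (8), $K\rho\to\infty$ and $\rho\to0$. Also $\rho/r\to\infty$. Steps 1–5 use only the weaker lower bounds on $t$ stated at the end of the theorem.

**Step 1: Norm and values at the tasks.** Apply (14) with $g^\rho$ and with $g^\circ$. This gives

$$\|g_t\|^2+\|e\|^2\lesssim K\rho,\qquad\mathcal E(g_t)\lesssim\min(r^2,K\rho/t).\tag{18}$$

The bound on $R(t)$ follows by Pinsker's inequality.

By Lemma 4, $\mathrm{av}_1U\lesssim r$ and $\mathrm{av}_2U\lesssim r+\sqrt K\,\mathcal E(g_t)$. The latter is $O(\rho)$ if $K\le\hat T$ or $t\ge K^{3/2}$. Since $\|e\|/\sqrt{t_1}\lesssim\sqrt{r\rho}$, we obtain

$$\mathrm{av}_1V\lesssim\sqrt{r\rho}=o(\rho),\qquad\mathrm{av}_2V\lesssim\rho.\tag{19}$$

**Step 2: The field of one task.** Let $\sigma_k$ be the restriction to $B(z_k,\rho)$ of the measure in Lemma 3(a). Put $\bar g=\sum_k\kappa*\sigma_k$ and $\bar e=\bar g-g^\circ$. The discarded part of the measure has total variation $O(t\cdot t^{-2})$. Hence $\|\bar e-e\|$ and $\sup|\bar e-e|$ are $O(r^2)$.

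Define the mass, dipole moment and strength of $\sigma_k$ by

$$M_k=\int d\sigma_k,\qquad D_k=\int(y-z_k)\otimes\sigma_k(dy),\qquad\omega_k=\sqrt\rho\,\sup_\varphi\Big|\int\varphi\,d\sigma_k\Big|.$$

The supremum is over $\varphi$ supported in $B(z_k,2\rho)$ with $\|\varphi\|_{H^\beta}\le1$. Test $\bar g$ against a weighted sum of nearly optimal functions and use (13). This gives $\sum_k\omega_k^2\lesssim\rho\|\bar g\|^2$, so

$$\mathrm{av}_2\,\omega\lesssim\rho.$$

We claim that

$$\Big|\int\big(\varphi-\varphi(z_k)\big)\,d\sigma_k\Big|\lesssim L\,\omega_k\tag{20}$$

whenever $\varphi$ is continuous on $B(z_k,2\rho)$ and, for some point $y_0$, satisfies there

$$|\partial^j\varphi(y)|\le L\big(\rho^{1-j}+|y-y_0|^{1-j}\big),\qquad1\le j\le d,\quad y\ne y_0.$$

To see this, consider $v\mapsto\chi(v)(\varphi(z_k+\rho v)-\varphi(z_k))/(L\rho)$. Its derivatives up to order $d$ are $O(1+|v-v_0|^{1-d})$, where $v_0=(y_0-z_k)/\rho$. So it is bounded in $W^{d,\,2d/(2d-1)}(\mathbb R^d)$, which embeds in $H^{(d+1)/2}(\mathbb R^d)$. Rescaling by (13) proves (20). In particular, $|D_k|\lesssim\omega_k$.

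Write

$$\kappa*\sigma_k=M_k\,\kappa(\cdot,z_k)+F_k,\qquad F_k(x)=\int\big(\kappa(x,y)-\kappa(x,z_k)\big)\,\sigma_k(dy).$$

By (11) and (20) with $y_0=x$, we have $|F_k|\lesssim\omega_k$ everywhere. If $|x-z_k|\ge4\rho$, apply (20) to $\partial_x^j\kappa(x,\cdot)$, and to $\kappa(x,\cdot)$ minus its linear Taylor polynomial at $z_k$. This gives, for $j\le p$,

$$|\partial^jF_k(x)|\lesssim\frac{\omega_k}{|x-z_k|^j},\qquad\big|F_k(x)-D_k^\top\nabla_y\kappa(x,z_k)\big|\lesssim\frac{\omega_k\,\rho}{|x-z_k|}.\tag{21}$$

**Step 3: Making the fields summable.** The fields above do not decay, so we subtract local polynomials. Put

$$E_{kl}=\kappa(\cdot,z_l)-I_k\kappa(\cdot,z_l),\qquad E'_{kl}=F_l-I_kF_l,\qquad w_{kl}=\big(1+|z_k-z_l|/h\big)^{-d-1}.$$

The matrix $(w_{kl})$ is symmetric with bounded row sums, so it is bounded on $\ell^2$. We claim that on $B_k$,

$$|E_{kl}|\lesssim h\,w_{kl},\qquad|E'_{kl}|\lesssim\omega_l\,w_{kl},\tag{22}$$

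and that on $B(z_k,2c_0h)$, for $1\le j\le d$,

$$|\partial^jE_{kl}(x)|\lesssim w_{kl}|x-z_k|^{1-j},\qquad\big|\nabla\big(E'_{kl}-\mathbb I\{l=k\}F_k\big)\big|\lesssim\omega_l\,w_{kl}/h.\tag{23}$$

If $|z_k-z_l|\ge2R_0h$, use the second bound in (16), with $p=d+2$, together with (11) and (21).

Otherwise $w_{kl}\asymp1$, and we bound each function and its polynomial fit separately. The function $\kappa(\cdot,z_l)$ varies by $O(h)$ on $B_k$, and $|F_l|\lesssim\omega_l$. As $I_k$ reproduces constants, the first bound in (16) controls both fits. For the derivatives of the functions themselves, use (11) and (21). These apply because, when $l\ne k$, every point of $B(z_k,2c_0h)$ is at least $6c_0h$ from $z_l$.

**Step 4: The masses are small.** Let $\zeta=\sum_lc_l\,\kappa(\cdot,z_l)$ be the function of least norm with $\zeta(z_k)=M_k$ for all $k$. Put $\chi_k=\chi((\cdot-z_k)/(c_0h))$. Comparing with $\sum_kM_k\chi_k$ and using (13) gives $\|\zeta\|\lesssim h^{-1/2}\|M\|_{\ell^2}$. Also

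$$\|c\|_{\ell^2}^2=\Big\langle\zeta,\sum_lc_l\chi_l\Big\rangle\lesssim h^{-1/2}\|\zeta\|\,\|c\|_{\ell^2},$$

so $\|c\|_{\ell^2}\lesssim\|M\|_{\ell^2}/h$.

Near $z_k$ we have $\zeta=I_k\zeta+\sum_lc_lE_{kl}$. By (16) and (23), the bound (20) applies to $\zeta$ with $y_0=z_k$ and

$$L_k=C\sum_lw_{kl}\big(|M_l|/h+|c_l|\big),\qquad\|L\|_{\ell^2}\lesssim\|M\|_{\ell^2}/h.$$

We now compute $\langle\bar g,\zeta\rangle$ in two ways:

$$\langle\bar g,\zeta\rangle=\sum_k\int\zeta\cdot d\sigma_k=\|M\|_{\ell^2}^2+O\big(\|\omega\|_{\ell^2}\|M\|_{\ell^2}/h\big),$$

$$\langle\bar g,\zeta\rangle=\langle g^\circ,\zeta\rangle+\sum_lc_l\cdot\bar e(z_l).$$

Compare the two, apply Cauchy–Schwarz, and divide by $\sqrt K\,\|M\|_{\ell^2}/h$. Since $\sqrt{h/K}=h^\beta\le r$, (19) gives

$$h\,\mathrm{av}_2M\lesssim\sqrt{h/K}+\mathrm{av}_2V+r^2+\mathrm{av}_2\,\omega\lesssim\rho.$$

**Step 5: The upper bound.** Put

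$$Y_k=h^p+\sum_lw_{kl}\big(h|M_l|+\omega_l+|\bar e(z_l)|\big).$$

The preceding steps give $\mathrm{av}_2Y\lesssim\rho$. On $B_k$ we have the identity

$$\bar e=I_k\bar e+\sum_l\big(M_lE_{kl}+E'_{kl}\big)-\big(g^\circ-I_kg^\circ\big).$$

By (16), (22) and (23),

$$\sup_{B_k}|\bar e|\lesssim Y_k,\qquad\bar e-F_k\text{ is }(CY_k/h)\text{-Lipschitz on }B(z_k,2c_0h).\tag{24}$$

Lemma 5(a) now gives $\Lambda_{\rm new}(t,n)\lesssim\rho$.

**Step 6: The dipoles are large.** Assume $t\ge T^C$ with $C$ large. We first show that the norm bound in (18) is tight.

Let $\rho'=c_1r\sqrt{\log t}\le\rho$, with $c_1$ so small that the factor in Lemma 1(e) is at most $t^{1/4}$ at length $\hat T$ and distance $\rho'$. For each $k$, choose $z'\in\Omega$ with $|z'-z_k|=\rho'$. The pair consisting of task $k$ and length $\hat T$ has weight at least $1/(KT)$ in the loss. So, at that length, (18) gives

$$\mathbb E_{z'}\big|f_t-P^{(k)}_{u_n}\big|\lesssim t^{1/4}\sqrt{KT\,\mathcal E(g_t)}\lesssim t^{-1/4}K\sqrt T\le r.$$

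By Lemma 1(a,d), we also have $\mathbb E_{z'}|f^\circ-P^{(k)}_{u_n}|\ge c\rho'-Cr$. Hence $\mathbb E_{z'}|f_t-f^\circ|\gtrsim\rho$.

The event $|x_n-z'|>\rho$ has probability $O(t^{-2})$. Therefore

$$\rho\lesssim\sup_{B(z_k,2\rho)}|e|\lesssim V_k+(\rho/h)^{1/2}\Phi_k.$$

Average over $k$ and use Lemma 4 and (19). This gives $\rho\lesssim\sqrt{\rho/K}\,\|e\|$, and so $\|g_t\|^2\gtrsim K\rho$.

Next, (14) with $g=g^\rho$ gives $\|g_t\|^2\le2\langle g_t,g^\rho\rangle+O(1)$. Replacing $g_t$ by $\bar g$ changes the inner product by $O(\sqrt{K\rho})$. Since $g^\rho=g^\circ(z_k)$ on the support of $\sigma_k$,

$$\langle\bar g,g^\rho\rangle=\langle\bar g,g^\circ\rangle-\sum_k\int\big(g^\circ-g^\circ(z_k)\big)\cdot d\sigma_k\lesssim\sqrt{K\rho}+\sum_k\big(|D_k|+\rho\,\omega_k\big).$$

The last step applies (20), with $L\lesssim\rho$, to the Taylor remainder of $g^\circ$. Thus $K\rho\lesssim\sqrt{K\rho}+K\,\mathrm{av}_1D+K\rho^2$, and so

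$$\mathrm{av}_1D\gtrsim\rho.\tag{25}$$

**Step 7: The lower bound.** We have $|D_k|\lesssim\omega_k\le Y_k$ and $\mathrm{av}_2Y\lesssim\rho$. By (25) and the Paley–Zygmund and Chebyshev inequalities, a constant fraction of the tasks are interior and satisfy both $|D_k|\gtrsim\rho$ and $Y_k\lesssim\rho$.

Fix such a task. Choose a coordinate $(u,j)$ whose dipole vector has length $\gtrsim\rho$, and let $v$ be its unit direction. For small constants $\tau$ and $\varepsilon$, take any

$$x^\pm\in B(z_k\pm\varepsilon hv,\ \tau\varepsilon h).$$

Then $\xi_{z_k}(x^\pm-z_k)=\pm\xi_{z_k}(v)+O(\tau)$. Fix $\tau$ small, and suppose that $\rho\le\varepsilon^2h$. By (12), (21) and (24),

$$e(x^+)_{u,j}-e(x^-)_{u,j}\ge c'\rho-C\rho\Big(\varepsilon+\frac\rho{\varepsilon h}\Big)-Cr^2,$$

where $c'$ and $C$ do not depend on $\varepsilon$. Choose $\varepsilon$ so that the right side is at least $c'\rho/2$. Then reduce the constant $c$ in the theorem so that $\rho\le\varepsilon^2h$ holds. Lemma 5(b) gives $\Lambda_{\rm new}(t,n)\gtrsim\rho$. □

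### C.2. Proof of Theorem 3

Let $f^*(x,u)=\mathbb E_{\rm seen}[P^{(k)}_u\mid x_n=x,\,u_n=u]$. Its entries are at least $\gamma$. There are at most $T^C$ pretraining inputs, and distinct ones are at least $T^{-2}$ apart because $A$ has integer entries. A sum of disjoint bumps therefore gives a function $g^*$ that realizes $f^*$, with $\|g^*\|\le T^C$. By (14),

$$\mathbb E_{\rm seen}\mathrm{KL}(f^*\|f_t)=\mathcal E(g_t)-\mathcal E(g^*)\le T^C/t.$$

Lemma 1(e) then gives, for all $z\in\Omega$ and all $k$,

$$\mathbb E_z|f_t-f^*|\le T^Ct^{-1/2}\exp\big(Cn|z-z_k|^2\big).\tag{26}$$

Define the affine functions $\ell_k(x)=\sum_{u,j}q(x)_{u,j}\log P^{(k)}_{u,j}$. By (9), a prompt of length $n'$ with input $x$ has log-likelihood $(n'+1)\ell_k(x)+O(1)$ under task $k$, up to a term common to all tasks. Put $\lambda=h/\sqrt{\log T}$, and suppose that

$$\ell_k(x)-\ell_l(x)\gtrsim\lambda h\qquad\text{for all }l\ne k.\tag{27}$$

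Since $\hat T\lambda h\ge\log^{3/2}T$, task $k$ then maximizes the likelihood of every pretraining prompt with input $x$, and the other tasks have negligible posterior mass. Hence $|f^*(x,u)-P^{(k)}_u|$ is negligible.

For $z\in\Omega$, the quantity $-\ell_k(z)$ is the entropy rate of $P(z)$ plus a relative entropy rate of order $|z-z_k|^2$. Evaluating at $z_k$ and $z_l$ shows that $|\nabla(\ell_k-\ell_l)|\gtrsim|z_k-z_l|$. The reverse bound holds because $\log P(z)$ is Lipschitz.

(i) Take an interior $k$ and a task $z$ with $\varepsilon h/2\le|z-z_k|\le\varepsilon h$. The union of these sets has probability $\gtrsim\varepsilon^d$. Except with negligible probability, $|x_n-z_k|\le2\varepsilon h$. Then, for small $\varepsilon$ and all $l\ne k$,

$$\ell_k(x_n)-\ell_l(x_n)\ge c|z_k-z_l|^2-C\varepsilon h|z_k-z_l|\gtrsim h^2,$$

so (27) holds. If $\varepsilon$ is also small in terms of $b$, the bound (26) is negligible. Lemma 1(a,d) now gives $\mathbb E_z|f_t-\hat P_{u_n}|\ge c\varepsilon h-Cr\gtrsim h$.

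(ii) Fix a large constant $C_2$. Call $z$ *regular* if it is at least $2\lambda$ from every hyperplane $\{\ell_k=\ell_l\}$ with distinct $z_k,z_l\in B(z,C_2h)$. There are $O(K)$ relevant pairs, and each excludes volume $O(\lambda h^{d-1})$. So the unseen task is regular with probability $1-o(1)$. Also $|x_n-z|\le\lambda$ with probability $1-o(1)$, because $\lambda/r\to\infty$.

On these events, let $k$ maximize $\ell_k(z)$. Then $|z-z_k|\le Ch$, with $C$ independent of $C_2$. For other tasks in $B(z,C_2h)$, regularity and the gradient bound give (27) at $x_n$. For tasks outside this ball,

$$\ell_k(x_n)-\ell_l(x_n)\ge c|z-z_l|^2-Ch^2-C\lambda|z-z_l|\gtrsim h^2.$$

Hence $k^*=k$, and $f^*$ is within a negligible distance of $P^{(k^*)}_{u_n}$. If the constant in the theorem is large, (26) is negligible for every $z$ and its nearest task. Markov's inequality completes the proof. □

## D. Proofs in Section 4

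*Proof of Theorem 4.* Part (i) was proved in Section B.

For (ii), fix a small constant $c>0$. Since $n\le\Gamma\hat T$, Theorem 3(i) covers $t\ge\exp(ch^2/r^2)$. Suppose then that $Ct_1\le t\le\exp(ch^2/r^2)$. By (14) and (15) with $\rho=c_0h$,

$$\mathcal E(g_t)\lesssim r^2t_1/t,\qquad\|e\|\lesssim h^{1-\beta}=r\sqrt{t_1}.$$

Lemma 4 gives $\mathrm{av}_1V\lesssim r$ and $\mathrm{av}_1\Phi\lesssim h$. So at least half of the tasks are interior and satisfy both $\Phi_k\lesssim h$ and $\mathcal E_k(g_t)\lesssim r^2t_1/t$.

Fix such a task and put $J=\nabla e(z_k)$. The embedding in $C^{1,1/2}$, which requires $\alpha\ge2$, gives

$$|\nabla e(x)-J|\lesssim\big(|x-z_k|/h\big)^{1/2}\qquad\text{on }B_k.\tag{28}$$

We show that $|J|\gtrsim1$. Let $Z=(g^\circ(x_n)-g^\circ(z_k))_{u_n}$ and $Z'=e(z_k)_{u_n}$. Conditioning on $u_n$ and using Lemma 1(c) gives

$$\mathbb E_k|Z+Z'|\ge\mathbb E_k|Z'|-Cr^2.$$

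The triangle inequality gives $\mathbb E_k|Z+Z'|\ge\mathbb E_k|Z|-\mathbb E_k|Z'|$, and $\mathbb E_k|Z|\gtrsim r$ by (10) and Lemma 1(d). Adding the two bounds yields $\mathbb E_k|Z+Z'|\gtrsim r$.

On the other hand,

$$Z+Z'=\big(g_t(x_n)-g^\circ(z_k)\big)_{u_n}-\big(e(x_n)-e(z_k)\big)_{u_n}.$$

Bound the first term by (10) and the second by (28). The event $x_n\notin B_k$ contributes a negligible amount. We obtain

$$r\lesssim r\sqrt{t_1/t}+r|J|+r\,(r/h)^{1/2}.$$

If the constant $C$ in the theorem is large, this forces $|J|\gtrsim1$.

Choose a coordinate of $e$ whose gradient at $z_k$ has length $\gtrsim1$, and let $v$ be its unit direction. By (28), for a small constant $\varepsilon$, this coordinate increases by at least $c'\varepsilon h$ from any point of $B(z_k-\varepsilon hv,\varepsilon h/2)$ to any point of $B(z_k+\varepsilon hv,\varepsilon h/2)$. Lemma 5(b) gives $\Lambda_{\rm new}(t,n)\gtrsim h=K^{-1/d}$. □
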